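# A short proof of the limit theorems for kernel density estimation in adaptive tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the results of Bercu and Portier on recursive kernel estimation of the noise density of an ARMAX model in adaptive tracking. The model is causal and passive, and it is controlled through extended least squares with a posteriori residuals. The noise has a moment of order greater than two and a positive density with bounded gradient. Under suitable bandwidth conditions, one elementary inequality yields strong consistency, the iterated logarithm upper bound (whose printed constant we correct) and, for Lipschitz kernels, a uniform rate on the whole space. The bound on the prediction errors and the central limit theorem are also proved directly.**

## I. INTRODUCTION

The self-tuning regulator goes back to Åström and Wittenmark [1]. Its least-squares theory was developed in [5], [9], [13] and is still growing [10]. Recursive density estimators have their own literature for uncontrolled time series, see [4], [7], [8]. Bercu and Portier [2], [3] brought the two subjects together by estimating the noise density in closed loop. The aim of this note is to simplify the proof of their results.

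The output $X_n$, the input $U_n$ and the noise $\varepsilon_n$ belong to $\mathbb R^d$ and are linked by

$$A(R)X_n=B(R)U_n+C(R)\varepsilon_n. \tag{1}$$

Here $R$ is the backward shift and

$$A(z)=I_d-\sum_{k=1}^pA_kz^k,\qquad B(z)=zI_d+\sum_{k=2}^qB_kz^k,\qquad C(z)=I_d+\sum_{k=1}^rC_kz^k.$$

Put $\theta^t=(A_1,\dots,A_p,B_2,\dots,B_q,C_1,\dots,C_r)$. Stacking $X_n,\dots,X_{n-p+1}$, then $U_{n-1},\dots,U_{n-q+1}$, then $\varepsilon_n,\dots,\varepsilon_{n-r+1}$ into a column $\Psi_n$, we get

$$X_{n+1}=\theta^t\Psi_n+U_n+\varepsilon_{n+1}. \tag{2}$$

Let $\Phi_n$ be $\Psi_n$ with each $\varepsilon_k$ replaced by a residual $\widehat\varepsilon_k$. Starting from a positive definite matrix $S_{-1}=S$, the extended least-squares (ELS) algorithm computes $S_n=S_{n-1}+\Phi_n\Phi_n^t$ and

$$\widehat\theta_{n+1}=\widehat\theta_n+S_n^{-1}\Phi_n(X_{n+1}-U_n-\widehat\theta_n^{\,t}\Phi_n)^t, \tag{3}$$

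$$\widehat\varepsilon_{n+1}=X_{n+1}-U_n-\widehat\theta_{n+1}^{\,t}\Phi_n. \tag{4}$$

These are the a posteriori residuals, see Remark 3. To follow a bounded predictable trajectory $(x_n^*)$, one applies the control $U_n=x_{n+1}^*-\widehat\theta_n^{\,t}\Phi_n$, which gives

$$X_{n+1}-x_{n+1}^*=\pi_n+\varepsilon_{n+1},\qquad \pi_n=\theta^t\Psi_n-\widehat\theta_n^{\,t}\Phi_n. \tag{5}$$

All processes are adapted to a filtration $(\mathcal F_n)$, the initial values are $\mathcal F_0$-measurable, and $\mathbb E_n$ is the conditional expectation given $\mathcal F_n$. Each $\varepsilon_{n+1}$ is independent of $\mathcal F_n$, centered, and has density $f$. Given a kernel $K$ and positive bandwidths $h_n$ decreasing to zero, $f$ is estimated by

$$\widehat f_n(x)=\frac1n\sum_{k=1}^nZ_k(x),\qquad Z_k(x)=\frac1{h_k^d}K\Big(\frac{X_k-x_k^*-x}{h_k}\Big). \tag{6}$$

The results are stated in [2] and proved in [3], whose argument we outline from memory. It quotes the bound of Guo and Chen [5] on $(\pi_n)$ and splits $n(\widehat f_n-f)$ into a martingale and a remainder. It then calls on four martingale theorems from [4]: a strong law, a law of the iterated logarithm (LIL), a uniform strong law on expanding balls, and a central limit theorem (CLT). The exterior of the balls needs a separate argument.

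We keep the splitting but use none of these four theorems on the kernel martingale. The key observation is that the supremum and the integral of $x\mapsto\mathbb E_{k-1}Z_k^2(x)$ both have deterministic bounds, whatever the value of $\pi_{k-1}$. This gives a one-step recursion for the integral over $\mathbb R^d$ of $\cosh-1$ of the martingale, from which all its almost sure bounds follow. No chaining, covering, truncation or decay estimate for $f$ is needed. Bounding a supremum through an integrated exponential is an idea of Salem and Zygmund [12], and the hyperbolic cosine of a martingale is used by Pinelis [11].

So that no difficulty is left inside a citation, we also give a condensed proof of the Guo–Chen bound. The only martingale results used to prove the theorems are Doob's maximal inequality and Chow's convergence theorem.

## II. ON THE KERNEL

Throughout, $K$ is a bounded probability density on $\mathbb R^d$ with compact support, and $\tau^2=\int K^2(t)\,dt$. This covers the uniform, Epanechnikov and truncated Gaussian kernels. A Lipschitz condition is needed only for the uniform rate.

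## III. MAIN RESULTS

We work under the three hypotheses of [2].

**Causality [A1].** *The matrix $z^{-1}B(z)$ is invertible on the closed unit disc.*

**Passivity [A2].** *On the unit circle, $C(z)$ is invertible and the Hermitian part of $C^{-1}(z)-\frac12I_d$ is positive definite.*

**Density [A3].** *The density $f$ is everywhere positive and differentiable, and $\nabla f$ is bounded.*

Being Lipschitz and integrable, $f$ is bounded.

**Theorem 1:** *Consider the system (1)–(5) under [A1]–[A3], with a noise having a finite moment of order $a>2$, and let $b\in\,]2/a,1[$. Suppose that $nh_n^d/\log\log n\to\infty$.*

*(i) For every $x\in\mathbb R^d$, $\widehat f_n(x)\to f(x)$ a.s.*

*(ii) If $\max(nh_n^{d+2},n^bh_n^d)=o(\log\log n)$, then for every $x\in\mathbb R^d$,*

$$\limsup_{n\to\infty}\Big(\frac{nh_n^d}{2\log\log n}\Big)^{1/2}\big|\widehat f_n(x)-f(x)\big|\le\big(\tau^2\|f\|_\infty\big)^{1/2}\quad\text{a.s.} \tag{7}$$

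*(iii) If $K$ is Lipschitz and $nh_n^d/\log n\to\infty$, then*

$$\sup_{x\in\mathbb R^d}\big|\widehat f_n(x)-f(x)\big|=O\bigg(\frac1n\sum_{k=1}^nh_k+\Big(\frac{\log n}{nh_n^d}\Big)^{1/2}+n^{(b-1)/2}\bigg)\quad\text{a.s.} \tag{8}$$

*In particular, for $h_n=n^{-\alpha}$ with $0<\alpha<1/d$, this supremum is a.s. $O(n^{-\alpha})+o(n^{\beta-1})$ for every $\beta>(1+\max(b,\alpha d))/2$.*

*Remark 1:* Theorem 1 of [2] assumes more, namely $nh_n^d/(\log n)^2\to\infty$ and $\sum_{k\le n}h_k=O(nh_n)$. It prints the right-hand side of (7) without the square root. That version follows from (7) when $\tau^2\|f\|_\infty\ge1$, but it is false in general, as Remark 4 shows.

**Theorem 2:** *Keep the assumptions of Theorem 1 on the system, the noise and $b$. Suppose that $nh_n^d\to\infty$, that $\max(nh_n^{d+2},n^bh_n^d)\to0$, and that*

$$\frac{h_n^d}{n}\sum_{k=1}^nh_k^{-d}\longrightarrow\ell_h>0. \tag{9}$$

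*Set $G_n=\sqrt{nh_n^d}\,(\widehat f_n-f)$. For distinct points $x_1,\dots,x_N$, the vector $(G_n(x_1),\dots,G_n(x_N))$ converges in law to a vector with independent components $\mathcal N(0,\tau^2\ell_hf(x_j))$.*

*Remark 2:* The condition $nh_n^d\to\infty$ is left implicit in Theorem 2 of [2]. It is necessary for the conclusion, since $G_n(x)\ge-\sqrt{nh_n^d}\,f(x)$.

*Remark 3:* In [2], the residual (4) is printed with $\widehat\theta_n$ instead of $\widehat\theta_{n+1}$. We read this as a misprint, because the ELS theory of [5], [9] concerns (4). The two readings agree when $r=0$. For $r\ge1$ we do not prove Lemma 1 below under the literal reading. The algorithm enters only through that lemma, so the theorems hold under either reading whenever (10) does.

## IV. APPLICATION TO A GOODNESS-OF-FIT TEST

To test $f=f_0$, Bercu and Portier use the statistic $T_n=T(\widehat f_n(x_1),\dots,\widehat f_n(x_N))$, where

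$$T(y)=\frac1{\tau^2\ell_h}\sum_{j=1}^N\frac{(y_j-f_0(x_j))^2}{y_j}.$$

Their Theorem 3 follows at once under the assumptions of Theorems 1(i) and 2. The denominators converge a.s. to $f(x_j)>0$, so $T_n\to\sigma^2=T(f(x_1),\dots,f(x_N))$ a.s. If $f=f_0$, Slutsky's lemma shows that $nh_n^dT_n$ converges in law to $\chi^2(N)$. In general, the delta method shows that $\sqrt{nh_n^d}\,(T_n-\sigma^2)$ is asymptotically centered normal with variance

$$\frac1{\tau^2\ell_h}\sum_{j=1}^N\frac{(f^2(x_j)-f_0^2(x_j))^2}{f^3(x_j)}.$$

## V. PROOFS

Asymptotic relations between random quantities hold almost surely, with implied constants that may depend on the sample path.

### A. The prediction errors

Chow's theorem [6, Theorem 2.17] states that, for $1\le\nu\le2$, a martingale with differences $Y_k$ converges a.s. on the event $\sum\mathbb E_k|Y_{k+1}|^\nu<\infty$. We use it in the following form. Let $\eta_k$ be a fixed centered function of $\varepsilon_k$ with a moment of order $\nu\in\,]1,2]$, let $(g_k)$ be adapted, and put $\Lambda_n=1+\sum_{k\le n}\|g_k\|^\nu$. Then

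$$\sum_{k=0}^n\langle g_k,\eta_{k+1}\rangle=o(\Lambda_n)+O(1). \tag{$*$}$$

Indeed, $\sum\|g_k\|^\nu/\Lambda_k^\nu<\infty$, so $\sum\langle g_k,\eta_{k+1}\rangle/\Lambda_k$ converges. Kronecker's lemma, or Abel's test if $(\Lambda_n)$ is bounded, gives $(*)$.

**Lemma 1** (Guo and Chen): *Under [A1], [A2] and the moment assumption, for every $b>2/a$,*

$$P_n:=\sum_{k=0}^n\|\pi_k\|^2=O(n^b). \tag{10}$$

The first step below is the energy argument of [9], [13]. The second uses the observation of [5] that $S_{n-1}^{-1}-S_n^{-1}\to0$, and reduces the rest to one scalar recursion.

*Proof: Step 1.* Put $\gamma_k=\Phi_k^tS_k^{-1}\Phi_k\in[0,1[$ and

$$Q_n=\sum_{k=0}^n(1-\gamma_k)\|\pi_k\|^2,\qquad H_n=\sum_{k=0}^n\gamma_k\|\varepsilon_{k+1}\|^2.$$

The rank-one update formulas give

$$\frac1{1-\gamma_k}=1+\Phi_k^tS_{k-1}^{-1}\Phi_k=\frac{\det S_k}{\det S_{k-1}}. \tag{11}$$

Let $e_k=\pi_k+\varepsilon_{k+1}$ and $\delta_k=\widehat\varepsilon_k-\varepsilon_k$. By (2)–(4), $\widehat\varepsilon_{k+1}=(1-\gamma_k)e_k$. Hence $\delta_{k+1}=(1-\gamma_k)\pi_k-\gamma_k\varepsilon_{k+1}$, and convexity yields $\sum_{k=0}^n\|\delta_{k+1}\|^2\le Q_n+H_n$.

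The identity $I_d-(I_d-C)^*(I_d-C)=C^*(C^{-1}+(C^{-1})^*-I_d)C$ and [A2] show that $\rho=\max_{|z|=1}\|I_d-C(z)\|^2<1$. Apply Parseval's identity to

$$w_k=\theta^t(\Psi_k-\Phi_k)=-C_1\delta_k-\dots-C_r\delta_{k-r+1},$$

with $(\delta_k)$ cut off after time $n$. This gives

$$\sum_{k=0}^n\|w_k\|^2\le\rho\,(Q_n+H_n)+O(1). \tag{12}$$

Now set $\widetilde\theta_k=\theta-\widehat\theta_k$ and $V_k=\operatorname{tr}(\widetilde\theta_k^{\,t}S_{k-1}\widetilde\theta_k)\ge0$. As $\widetilde\theta_{k+1}=\widetilde\theta_k-S_k^{-1}\Phi_ke_k^t$ and $\widetilde\theta_k^{\,t}\Phi_k=\pi_k-w_k$,

$$\begin{aligned}V_{k+1}-V_k&=\|\pi_k-w_k\|^2-2\langle\pi_k-w_k,e_k\rangle+\gamma_k\|e_k\|^2\\&=\|w_k+\varepsilon_{k+1}\|^2-(1-\gamma_k)\|\pi_k+\varepsilon_{k+1}\|^2.\end{aligned}$$

Summing over $k$, we obtain

$$Q_n\le V_0+H_n+\sum_{k=0}^n\|w_k\|^2+2\sum_{k=0}^n\langle w_k-(1-\gamma_k)\pi_k,\varepsilon_{k+1}\rangle.$$

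By (12) and $(*)$ with $\nu=2$, the last sum is $o(Q_n+H_n)+O(1)$. Since $\rho<1$, it follows that $Q_n=O(1+H_n)$.

Next, $(*)$ with $\nu=\min(2,a/2)$, $g_k=\gamma_k$ and $\eta_k=\|\varepsilon_k\|^2-\mathbb E\|\varepsilon_k\|^2$ gives $H_n=O(1+\sum_{k\le n}\gamma_k)$. From $\gamma_k\le-\log(1-\gamma_k)$ and (11), we conclude that

$$Q_n=O\big(1+\log(\det S_n/\det S)\big). \tag{13}$$

*Step 2.* The Borel–Cantelli lemma gives $\|\varepsilon_n\|^2=O(n^{2/a})$. By (5) and $\|\widehat\varepsilon_{k+1}\|\le\|e_k\|$, both $\|X_k\|^2$ and $\|\widehat\varepsilon_k\|^2$ are $O(n^{2/a}+P_{n-1})$, uniformly in $k\le n$. The same holds for $\|U_{k-1}\|^2$ by (1), because [A1] makes the Taylor coefficients of $(z^{-1}B(z))^{-1}$ absolutely summable. Therefore

$$\|\Phi_n\|^2=O(n^{2/a}+P_{n-1}).$$

Put $D_n=1+P_n/n^{2/a}$. Then $\operatorname{tr}S_n=O(n^2D_n)$, and (13) gives $Q_n=O(\log n+\log D_n)$.

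The positive definite matrices $S_n^{-1}$ decrease, so they converge. Hence, by (11),

$$\frac1{1-\gamma_n}\le2+\Phi_n^t(S_{n-1}^{-1}-S_n^{-1})\Phi_n=o(n^{2/a}D_{n-1}).$$

Since $\|\pi_n\|^2=(Q_n-Q_{n-1})/(1-\gamma_n)$, this yields

$$D_n\le D_{n-1}+n^{-2/a}\|\pi_n\|^2=D_{n-1}\big(1+o(1)(Q_n-Q_{n-1})\big).$$

Taking logarithms and summing, we find $\log D_n=o(Q_n)+O(1)=o(\log n+\log D_n)$. Thus $\log D_n=o(\log n)$, which proves (10). ∎

### B. Reduction to a martingale

By (5) and a change of variables, for $m=1,2$,

$$\mathbb E_{k-1}Z_k^m(x)=h_k^{-(m-1)d}\int K^m(t)f(x+h_kt-\pi_{k-1})\,dt. \tag{14}$$

Define

$$\xi_k=Z_k-\mathbb E_{k-1}Z_k,\qquad M_n=\sum_{k=1}^n\xi_k,\qquad s_n=\sqrt{n/h_n^d},\qquad v=\tau^2\|f\|_\infty.$$

Note that $|\xi_k|\le\|K\|_\infty h_k^{-d}$ and $n/s_n=\sqrt{nh_n^d}$. As $f$ is Lipschitz, (14), the Cauchy–Schwarz inequality and (10) give

$$\mathcal R_n:=\big\|n(\widehat f_n-f)-M_n\big\|_\infty=O\Big(\sum_{k=1}^n(h_k+\|\pi_{k-1}\|)\Big)=O\Big(\sum_{k=1}^nh_k+n^{(1+b)/2}\Big). \tag{15}$$

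In particular $\mathcal R_n=o(n)$. Moreover, for $L_n=1$ or $L_n=\log\log n$,

$$\max(nh_n^{d+2},n^bh_n^d)=o(L_n)\quad\Longrightarrow\quad\mathcal R_n=o\big(s_n\sqrt{L_n}\big). \tag{16}$$

To see this, put $u_n=(L_n/n)^{1/(d+2)}$. Then $h_n=o(u_n)$, so $\sum_{k\le n}h_k=o(nu_n)$, and $nu_n=(nL_n/u_n^d)^{1/2}\le s_n\sqrt{L_n}$ for large $n$. The other term of (15) is $n^{(1+b)/2}=s_n(n^bh_n^d)^{1/2}$.

### C. One exponential inequality

**Lemma 2:** *Let $\mu$ be either a Dirac mass or $\|f\|_\infty$ times Lebesgue measure on $\mathbb R^d$. For $\lambda>0$, the sequence*

$$W_k(\lambda)=1+\int\big(\cosh(\lambda M_k(x))-1\big)\,\mu(dx)$$

*is a submartingale. For all $n\ge1$ and $t>0$,*

$$\mathbb E\,W_n(t/s_n)\le\exp\Big(\frac{vt^2}{2}\,e^{\epsilon}\Big),\qquad\text{where }\ \epsilon=\frac{t\|K\|_\infty}{\sqrt{nh_n^d}}. \tag{17}$$

*Proof:* Let $\lambda=t/s_n$ and $k\le n$, so that $|\lambda\xi_k|\le\epsilon$. For $|y|\le\epsilon$, Taylor's formula gives

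$$0\le\cosh(u+y)-\cosh u-y\sinh u\le\tfrac12y^2e^\epsilon\cosh u.$$

The nonnegative functions $\psi_k=\cosh(\lambda M_k)-1$ therefore satisfy

$$0\le\mathbb E_{k-1}\psi_k-\psi_{k-1}\le\tfrac12\lambda^2e^\epsilon(\psi_{k-1}+1)\,\mathbb E_{k-1}Z_k^2.$$

By (14), both the supremum and the $\mu$-integral of $\mathbb E_{k-1}Z_k^2$ are at most $vh_n^{-d}$. Integrate against $\mu$, using the first bound for the term $\psi_{k-1}$ and the second for the term $1$. We obtain

$$W_{k-1}\le\mathbb E_{k-1}W_k\le\Big(1+\frac{vt^2e^\epsilon}{2n}\Big)W_{k-1}.$$

Since $W_0=1$, both assertions follow. ∎

### D. Proof of Theorem 1

*Parts (i) and (ii).* Let $\mu$ be the Dirac mass at $x$, so that $W_k(\lambda)=\cosh(\lambda M_k(x))$. Fix $\eta>1$ and consider the finite blocks $J_j=\{n:\eta^j\le s_n<\eta^{j+1}\}$. Since $\sqrt n\le s_n\le n$ for large $n$, we have $\log\log n\sim\log j$ uniformly over $n\in J_j$.

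For a nonempty block, put $m=\max J_j$ and $t=\eta\sqrt{(2/v)\log j}$. Then $t=o(\sqrt{mh_m^d})$ as $j\to\infty$. Doob's inequality and (17) give

$$\mathbb P\Big(\max_{n\le m}|M_n(x)|\ge vts_m\Big)\le\frac{\mathbb E\,W_m(t/s_m)}{\cosh(vt^2)}\le2j^{-\eta^2+o(1)}.$$

This is summable in $j$. So, almost surely, $|M_n(x)|\le\eta^2s_n\sqrt{2v\log j}$ for all large $j$ and all $n\in J_j$. Letting $\eta$ decrease to $1$ along a sequence, we get

$$\limsup_{n\to\infty}\frac{|M_n(x)|}{s_n\sqrt{2\log\log n}}\le\sqrt v.$$

In particular $M_n(x)=o(n)$, and (15) gives (i). Together with (16), the same bound gives (ii).

*Part (iii).* Let $\mu$ be $\|f\|_\infty$ times Lebesgue measure, and $\lambda_n=s_n^{-1}\sqrt{(\log n)/v}$. By (17), $\mathbb E\,W_n(\lambda_n)\le n$ for large $n$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $W_n(\lambda_n)\le n^3$ for large $n$.

A ball of radius $n^{-3}$ has $\mu$-measure $\kappa n^{-3d}$, where $\kappa>0$ is a constant. Every such ball thus contains a point $y$ with

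$$\cosh(\lambda_nM_n(y))\le1+n^{3d+3}/\kappa.$$

The Lipschitz constant of $\lambda_nM_n$ is at most $2\operatorname{Lip}(K)\lambda_nnh_n^{-d-1}$. For large $n$ this is at most $n^3$, because $\lambda_n\to0$ and $h_n^{-1}\le h_n^{-d}\le n$. Comparing the centre of each ball with its point $y$, we find

$$\lambda_n\|M_n\|_\infty\le1+\log\big(2+2n^{3d+3}/\kappa\big)=O(\log n).$$

Hence $\|M_n\|_\infty=O(s_n\sqrt{\log n})$, and (15) gives (8). For $h_n=n^{-\alpha}$, the first term of (8) is $O(n^{-\alpha})$ and the other two are $o(n^{\beta-1})$. ∎

### E. Proof of Theorem 2

We follow Lévy's classical characteristic function argument. Fix real numbers $t_1,\dots,t_N$ and put

$$\zeta_k=\sum_{j=1}^Nt_j\xi_k(x_j),\qquad\omega=\tau^2\sum_{j=1}^Nt_j^2f(x_j).$$

Below, $\kappa$ is a deterministic constant which may change from line to line. Since $K$ has compact support, $Z_k(x_j)Z_k(x_l)=0$ for $j\ne l$ once $h_k$ is small enough. Hence (14) gives

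$$\Delta_k:=\big|h_k^d\,\mathbb E_{k-1}\zeta_k^2-\omega\big|\le\kappa\min(1,h_k+\|\pi_{k-1}\|). \tag{18}$$

By (10), the averages $n^{-1}\sum_{k\le n}\Delta_k$ tend to zero a.s. Being bounded, they also tend to zero in mean.

For $k\le n$, we have $h_k^{-d}/s_n^2\le1/n$ and $|\zeta_k|/s_n\le\kappa(nh_n^d)^{-1/2}$. With $c_{n,k}=1-\omega h_k^{-d}/(2s_n^2)$, a second-order expansion of the exponential gives

$$\big|\mathbb E_{k-1}e^{i\zeta_k/s_n}-c_{n,k}\big|\le\frac1n\Big(\Delta_k+\frac{\kappa}{\sqrt{nh_n^d}}\Big).$$

Let $\varphi_k=\mathbb E\exp(i(\zeta_1+\dots+\zeta_k)/s_n)$. Then $|\varphi_k-c_{n,k}\varphi_{k-1}|$ is at most the expectation of the right-hand side. For large $n$ we have $|c_{n,k}|\le1$, so

$$\Big|\varphi_n-\prod_{k=1}^nc_{n,k}\Big|\le\frac1n\sum_{k=1}^n\mathbb E\Delta_k+\frac{\kappa}{\sqrt{nh_n^d}}\longrightarrow0.$$

By (9), the product tends to $\exp(-\omega\ell_h/2)$. Thus $(M_n(x_j)/s_n)_{j\le N}$ has the announced Gaussian limit. Finally, $\|G_n-M_n/s_n\|_\infty\to0$ a.s. by (16). ∎

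*Remark 4:* The square root in (7) cannot be dropped. Take $h_n=n^{-\alpha}$ with $\max(1/(d+2),b/d)<\alpha<1/d$, which meets all the bandwidth conditions of Theorem 1 of [2]. By (18), the predictable variation of $M_n(x)$ satisfies

$$\langle M\rangle_n\sim\frac{\tau^2f(x)}{1+\alpha d}\,s_n^2.$$

Stout's theorem [14] states that $\limsup M_n/(2\langle M\rangle_n\log\log\langle M\rangle_n)^{1/2}=1$ a.s. if $\langle M\rangle_n\to\infty$ and the increments have a predictable bound that is $o((\langle M\rangle_n/\log\log\langle M\rangle_n)^{1/2})$. It applies to $\pm M_n(x)$, since $|\xi_n|\le\|K\|_\infty n^{\alpha d}$ and $\alpha d<1$. In view of (16), the left-hand side of (7) equals $(\tau^2f(x)/(1+\alpha d))^{1/2}$. This exceeds $\tau^2\|f\|_\infty$ when $\tau$ is small, for example for the uniform kernel on a large ball.

## VI. CONCLUSION

The controller affects the kernel estimator only through a predictable translation of the noise. A translation changes neither the supremum nor the integral of the conditional second moment, so one exponential inequality controls the fluctuations both at a point and on all of $\mathbb R^d$. What remains is governed by the prediction errors, which are bounded by an energy identity and a scalar recursion. The same proof applies to any adaptive controller whose closed loop has the form $X_{n+1}-x_{n+1}^*=\pi_n+\varepsilon_{n+1}$, with $(\pi_n)$ adapted and satisfying (10).

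## REFERENCES

[1] K. J. Åström and B. Wittenmark, On self tuning regulators, *Automatica*, 9, (1973), pp. 185-199.

[2] B. Bercu and B. Portier, Kernel density estimation in adaptive tracking, *Proc. 47th IEEE Conference on Decision and Control*, Cancun, 2008.

[3] B. Bercu and B. Portier, Kernel density estimation and goodness-of-fit test in adaptive tracking, *SIAM J. Control Optim.*, 47, (2008).

[4] M. Duflo, Random Iterative Models, *Springer Verlag*, Berlin, 1997.

[5] L. Guo and H. F. Chen, The Åström-Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, *IEEE Trans. Automat. Control*, 36, (1991), pp. 802-812.

[6] P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, *Academic Press*, New York, 1980.

[7] N. Hilgert and B. Portier, Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models, arXiv:0905.2327, (2009).

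[8] Y. Huang, X. Chen and W. B. Wu, Recursive nonparametric estimation for time series, *IEEE Trans. Inform. Theory*, 60, (2014), pp. 1301-1312.

[9] T. L. Lai and C. Z. Wei, Extended least squares and their applications to adaptive control and prediction in linear systems, *IEEE Trans. Automat. Control*, 31, (1986), pp. 898-906.

[10] Z. Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831, (2026).

[11] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, 22, (1994), pp. 1679-1706.

[12] R. Salem and A. Zygmund, Some properties of trigonometric series whose terms have random signs, *Acta Math.*, 91, (1954), pp. 245-301.

[13] V. Solo, The convergence of AML, *IEEE Trans. Automat. Control*, 24, (1979), pp. 958-962.

[14] W. F. Stout, A martingale analogue of Kolmogorov's law of the iterated logarithm, *Z. Wahrsch. Verw. Gebiete*, 15, (1970), pp. 279-290.
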